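# The Price of Indivisibility in Optimal Stopping with Dynamic Variational Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much an agent with time-consistent dynamic variational preferences can lose because American claims must be exercised in whole lots. Payoffs are nonnegative and bounded, time is discrete, and the worst case is taken over all models and all finite horizons. For one claim in $k$ lots, the sharp bound on the relative loss is Erlang's loss probability $B(k,k)$. For any portfolio, an Erlang recursion determines, within a factor of two, how far the worst ratio of divisible to indivisible value exceeds one. For $d$ claims in $k$ lots each, this ratio equals $d+1$ if $k=1$ and is asymptotic to $k\,(d/(k-1)!)^{1/k}$ for fixed $k$ and large $d$. It tends to one if and only if $k/\log(d+1)\to\infty$. Dynamic entropic risk measures already yield the worst case.

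**Keywords:** Optimal Stopping, Dynamic Variational Preferences, Partial Exercise, Time-Consistency, Entropic Risk, Erlang Loss Formula

**JEL-Classification:** C61, D81, G13

## 1 Introduction

A manager holding stock options may cash in some of them today and keep the others. A landowner may sell one plot and wait with the rest. In both cases the parts cannot be made arbitrarily small: each *lot* goes at a single stopping time. To a risk neutral agent with a unique prior this is immaterial, as she may use the same optimal stopping time for all lots of a claim.

In [4], the optimal stopping problem is solved for the *dynamic variational preferences* of [13], extending the multiple prior theory of [16]. The new ingredient is a penalty on distributions, and it destroys homogeneity: half a claim may be worth more than half as much as the whole. A stopping time may hence be a poor substitute for gradual exercise. How poor can it be, and how many lots repair the damage?

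Consider $d$ claims with nonnegative bounded payoffs, the $i$-th consisting of $k_i$ lots. We call the largest possible ratio of the value under perfect divisibility to the value under exercise in whole lots the *price of indivisibility*. The supremum runs over all finite horizons, filtrations, payoffs and time-consistent variational preferences. As rounding errors may arise in every period, it is not evident that this number is finite.

It turns out to be governed by Erlang's formula

$$B(k,m)=\frac{m^k/k!}{\sum_{i=0}^k m^i/i!}.$$

With one claim, $k$ lots secure the fraction $1-B(k,k)$ of the divisible value, and no larger fraction can be guaranteed. The worst relative loss thus decays only like $\sqrt{2/(\pi k)}$. For $d$ claims in $k$ lots each, we obtain the exact first-order growth in $d$ for every fixed $k$. We also obtain a formula with relative error $O(k^{-1/2})$ uniformly in $d$. It shows that indivisibility becomes harmless precisely when the number of lots outgrows $\log d$. Without time-consistency, no bound exists even for one claim.

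That risk averse holders gain from partial exercise is well known. It is studied in specific models for the underlying in [6], [7], [9] and [17]; the closest of these, [6], numerically compares partial with all-at-once exercise under exponential utility. Interactions within option portfolios are treated in [10]. In [2], divisibility is shown to matter for semi-static hedging and to differ from randomized stopping. Multiple stopping under nonlinear evaluations is developed in [8] and [11]. These works characterize or compute values in a given model. We are not aware of earlier bounds on the ratio of the two values that hold across models.

Our method follows Burkholder's principle [3] that a sharp inequality is equivalent to the existence of a special function. The scales $d^{1/k}$ and $\sqrt{(\log d)/k}$ are familiar from randomized rounding of packing programs, which goes back to [15]. Erlang's formula appears as a performance guarantee for reusable resources in [12]. Our problem contains neither random rounding nor a queue; the formula arises from a system of differential equations.

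Section 2 sets up the problem and Section 3 introduces rounding functions. The main results are in Section 4. Section 5 treats entropic risk, multiple priors and the role of time-consistency, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 The Model

Let $T<\infty$ and let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P_0)$ be a filtered probability space with trivial $\mathcal F_0$ and $\mathcal F=\mathcal F_T$. Write $L^\infty_t$ for the essentially bounded $\mathcal F_t$-measurable random variables. Inequalities between vectors are componentwise, and $e_i$ is the $i$-th unit vector.

### 2.1 Time-Consistent Dynamic Variational Preferences

**Assumption 2.1.** *The agent evaluates $Y\in L^\infty_T$ at time $t$ by*

$$\pi_t(Y)=\operatorname*{ess\,inf}_{\mathbb Q\in\mathcal M}\big(\mathbb E^{\mathbb Q}[Y|\mathcal F_t]+\alpha_t(\mathbb Q)\big).$$

*Here $\mathcal M$ is a set of distributions equivalent to $\mathbb P_0$, and the penalties $\alpha_t(\mathbb Q)\ge0$ are $\mathcal F_t$-measurable with $\operatorname{ess\,inf}_{\mathbb Q}\alpha_t(\mathbb Q)=0$. Moreover, $\pi_t=\pi_t\circ\pi_{t+1}$ for $t<T$.*

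This covers the finite horizon setting of [4]. Besides time-consistency, we only use that $\pi_t$ is monotone, that $\pi_t(0)=0$, and that

$$\pi_t(Y+Z)=\pi_t(Y)+Z,\qquad \pi_t(\lambda Y)\ge\lambda\pi_t(Y) \tag{1}$$

for $Z,\lambda\in L_t^\infty$ with $0\le\lambda\le1$. The inequality follows from $\alpha_t\geq0$.

For *multiple prior preferences* the penalty vanishes on $\mathcal M$, so that $\pi_t(\lambda Y)=\lambda\pi_t(Y)$ for all nonnegative $\lambda\in L_t^\infty$. *Multiplier preferences*, or dynamic entropic risk measures, with parameter $\theta>0$ are given by

$$\pi^\theta_t(Y)=-\theta\log\mathbb E^{\mathbb P_0}[e^{-Y/\theta}|\mathcal F_t].$$

They satisfy Assumption 2.1 with relative entropy as penalty, see [5].

### 2.2 The Agent's Problem

Let $X_t=(X^1_t,\dots,X_t^d)$ be adapted, essentially bounded and nonnegative. Here $X^i_t$ is the payoff from exercising one lot of claim $i$ at time $t$. The agent holds $K=(k_1,\dots,k_d)$ lots, with integers $k_i\ge1$.

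**Definition 2.2.** (a) *A* plan *for the inventory $m\in\mathbb R^d_+$ is an adapted $\mathbb R_+^d$-valued process $(\xi_t)_{t\le T}$ with $\sum_t\xi_t\le m$. Set*

$$W(m):=\sup_\xi\ \pi_0\Big(\sum_{t=0}^T\xi_t\cdot X_t\Big).$$

*For $j\in\mathbb N_0^d$, let $V(j)$ be the same supremum over integer valued plans for $j$.*

(b) *The* price of indivisibility *$\Gamma(K)$ is the smallest constant such that $W(K)\le\Gamma(K)V(K)$ for all finite horizons, filtered spaces, payoffs and preferences as above. If all $k_i$ equal $k$, we write $\Gamma_{d,k}$.*

An integer plan amounts to one stopping time for each lot, ties being allowed. For $d=k=1$, $V(1)$ is the initial value of the variational Snell envelope in [4].

## 3 Rounding Functions

We compare an agent holding $j$ whole lots with an agent holding a divisible inventory $m$. A rounding function records a fraction of the second agent's value that the first can secure. Let $J:=\{j\in\mathbb N_0^d: j\le K\}$.

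**Definition 3.1.** *A Borel function $r:J\times\mathbb R^d_+\to[0,1]$ is a* rounding function *if, for all $j\in J$, $m,\xi,x\in\mathbb R_+^d$ and $w\ge0$,*

$$r(j,m+\xi)\,(\xi\cdot x+w)\ \le\ \max_{n\in\mathbb N_0^d,\ n\le j}\big\{n\cdot x+r(j-n,m)\,w\big\}. \tag{2}$$

Intuitively, $x$ is today's payoff, $\xi$ the amount the divisible agent exercises, and $w$ her continuation value. Neither probabilities nor the horizon appear in (2).

**Proposition 3.2** (Rounding). *If $r$ is a rounding function, then $V(K)\ge r(K,K)\,W(K)$. For multiple prior preferences, this holds for every bounded Borel function $r\ge0$ satisfying (2).*

*Proof.* See Appendix A.1. □

The proof converts any given plan into an integer plan, period by period. Inequality (2) can be verified by differentiation:

**Lemma 3.3.** *For $j\in J$, let $a(j,\cdot)$ be positive and continuously differentiable on $\mathbb R^d_+$ if all $j_i\ge1$, and let $a(j,\cdot)=\infty$ otherwise. Suppose that, whenever $a(j,\cdot)$ is finite,*

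$$\frac{\partial a(j,m)}{\partial m_i}\ \ge\ 1-\frac{a(j,m)}{a(j-e_i,m)},\qquad i=1,\dots,d. \tag{3}$$

*Then $r=1/a$ satisfies (2).*

*Proof.* See Appendix A.1. □

For one claim, (3) can be solved with equality. Define

$$\varphi_l(m):=1-B(l,m),\qquad f_k(y):=B(k-1,k/y)\quad(y>0).$$

**Lemma 3.4.** (a) *We have $\varphi_0=0$ and, for $l\ge1$,*

$$\varphi_l(0)=1,\qquad\varphi_l'=-\varphi_l\,(\varphi_l-\varphi_{l-1}).$$

(b) *For $m\geq0$, the sequence $l\mapsto\varphi_l(m)$ is nondecreasing and concave.*

(c) *The function $f_k$ is nonincreasing, $0<f_k\le1$, $f_1=1$, and $y/\varphi_k(k/y)=y+f_k(y)$.*

*Proof.* See Appendix A.1. □

These are classical properties of Erlang's formula; concavity is the theorem of [14]. We include a short proof for completeness.

## 4 Main Results

### 4.1 Arbitrary Portfolios

Our first result shows that nothing is lost in Proposition 3.2, and that no variational preference is worse than the entropic ones.

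**Theorem 4.1.** (a) *$1/\Gamma(K)$ is the maximum of $r(K,K)$ over all rounding functions $r$.*

(b) *Fix $\theta>0$. Then $\Gamma(K)$ does not change if Definition 2.2(b) is restricted to multiplier preferences with parameter $\theta$ on finite probability spaces.*

*Proof.* See Appendix A.2. □

Define the *Erlang recursion* by

$$y_0:=1,\qquad y_i:=y_{i-1}+f_{k_i}(y_{i-1}),\quad i=1,\dots,d. \tag{4}$$

**Theorem 4.2.** *For every $K$,*

$$y_d\ \le\ \Gamma(K)\ \le\ \inf_{y\ge1}\Big\{y+\sum_{i=1}^d f_{k_i}(y)\Big\}\ \le\ 2y_d-1. \tag{5}$$

*If $k_2=\dots=k_d=1$, then $\Gamma(K)=d+B(k_1-1,k_1)$. In particular,*

$$\Gamma_{1,k}=\frac1{1-B(k,k)},\qquad \Gamma_{d,1}=d+1 .$$

*Proof.* See Appendix A.3. □

Thus $\Gamma(K)-1$ always lies between $y_d-1$ and $2(y_d-1)$. For one claim in one, two or three lots, the price of indivisibility is $2$, $5/3$ and $26/17$.

### 4.2 Large Portfolios

Let $I(t):=t-1+e^{-t}$ for $t\geq0$. Define $\Lambda_{d,k}\ge1$ and $t_k>0$ by

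$$I(\log\Lambda_{d,k})=\frac{\log d}{k},\qquad I(t_k)=\frac3k .$$

**Theorem 4.3.** (a) *For all $d$ and $k$,*

$$\Gamma_{d,k}\le\Big(1+\frac{d\,k^k}{(k-1)!}\Big)^{1/k}.$$

*For fixed $k$, the ratio of the two sides tends to one as $d\to\infty$.*

(b) *For all $d$ and $k$,*

$$e^{-t_k}\,\Lambda_{d,k}\ \le\ \Gamma_{d,k}\ \le\ \Gamma_{1,k}\,\Lambda_{d,k}.$$

*As $k\to\infty$, we have $t_k\sim\sqrt{6/k}$ and $\Gamma_{1,k}-1\sim\sqrt{2/(\pi k)}$. Hence $\Gamma_{d,k}=\Lambda_{d,k}\,(1+O(k^{-1/2}))$ uniformly in $d$.*

(c) *Along any sequence of pairs $(d,k)$, we have $\Gamma_{d,k}\to1$ if and only if $k/\log(d+1)\to\infty$. If in addition $d\to\infty$, then*

$$\Gamma_{d,k}-1\sim\sqrt{\frac{2\log d}{k}} .$$

*Proof.* See Appendix A.4. □

Hence, issuing each claim in two lots instead of one reduces the price of indivisibility of a large portfolio from $d+1$ to about $2\sqrt d$.

## 5 Examples

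### 5.1 Dynamic Entropic Risk Measures

**Example 5.1.** Let $d=k=T=\theta=1$ and $X_0=\log2$. Let $X_1$ equal $0$ or $L>1$ with probability $\frac12$ each. As $\pi_0^1(X_1)<\log 2$, we have $V(1)=\log2$. Keeping the fraction $L^{-1/2}$ until time one yields

$$W(1)\ge(1-L^{-1/2})\log2-\log\frac{1+e^{-\sqrt L}}2,$$

which tends to $2\log2$ as $L\to\infty$. A small remainder retains almost all of the continuation value, so the divisible agent is in effect paid twice.

**Remark 5.2.** Let $d=k=1$. Every plan satisfies $\mathbb E^{\mathbb Q}[\sum_t\xi_tX_t]\le\sup_\tau\mathbb E^{\mathbb Q}[X_\tau]$, since the $\mathbb Q$-Snell envelope is a nonnegative supermartingale dominating $X$. Hence

$$W(1)\le\inf_{\mathbb Q}\Big(\sup_\tau\mathbb E^{\mathbb Q}[X_\tau]+\alpha_0(\mathbb Q)\Big).$$

Theorem 4.2 in [4] equates the right hand side with $V(1)$. By Example 5.1, that identity cannot hold as stated, and we do not use it. It charges the penalty over the whole horizon. The minimax theorem proved in [1] for a Brownian filtration charges it only up to $\tau$.

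### 5.2 Multiple Priors

Let $\Gamma^{\rm mp}(K)$ be the price of indivisibility within the class of time-consistent multiple prior preferences. Homogeneity removes the problem for one claim. It does not help in a portfolio, since one claim can play the role of the penalty.

**Proposition 5.3.** *We have $\Gamma^{\rm mp}(K)\le d$, with equality if $d=1$ or if all $k_i=1$. For $d\ge2$,*

$$\Gamma(k_1,\dots,k_{d-1})\le\Gamma^{\rm mp}(K)\le\Gamma(K).$$

*Proof.* See Appendix A.5. □

In particular, the growth law of Theorem 4.3(a) also holds for multiple priors.

### 5.3 Failure without Time-Consistency

**Example 5.4.** Fix $k$ and $L>1$. Let $d=1$, $T=k+1$ and $\Omega=\{0,\dots,T\}$, with $\mathcal F_t$ generated by $\min\{\omega,t\}$. Set $X_0=0$ and $X_t=L^t\mathbb I_{\{\omega\ge t\}}$ for $t\ge1$. Consider the static multiple prior evaluation

$$\pi_0(Y)=\min_{1\le s\le T}\big\{L^{-s}Y(s)+(1-L^{-s})Y(0)\big\}.$$

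Exercising $k/T$ at each of the dates $1,\dots,T$ gives $W(k)\ge k/T$. An integer plan must skip some date $s\in\{1,\dots,T\}$ on the path $\omega=T$. It then earns at most $kL^{s-1}$ at $\omega=s$ and nothing at $\omega=0$. Hence $V(k)\le k/L$, and $W(k)/V(k)\ge L/T$ is unbounded in $L$. A small perturbation makes the priors equivalent without affecting this conclusion.

## 6 Conclusions

For nonnegative payoffs, time-consistency limits the loss from exercising in whole lots, however long the finite horizon. The worst case is the same for all variational preferences as for entropic ones. We have computed it exactly when at most one claim has several lots. We have also found its first-order asymptotics for large portfolios with equal numbers of lots.

We have no closed form when two or more claims have several lots. In particular, for fixed $d\ge2$ and $k\to\infty$, the bounds (5) determine $\Gamma_{d,k}-1$ only within a factor of two. Sharp constants for a prescribed horizon, and versions in continuous time, are not treated here.

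## A Proofs

### A.1 Proofs for Section 3

*Proof of Proposition 3.2.* Fix a plan $\xi$ for $K$ and put

$$m_t:=K-\sum_{s<t}\xi_s,\qquad Y_t:=\sum_{s\ge t}\xi_s\cdot X_s,\qquad C_t:=\pi_t(Y_{t+1})\ge0,$$

so that $C_T=0$. Starting from $j_0:=K$, let $n_t$ be the lexicographically first maximizer of

$$n\cdot X_t+r(j_t-n,m_{t+1})\,C_t$$

over $n\in\mathbb N_0^d$ with $n\le j_t$, and set $j_{t+1}:=j_t-n_t$. Then $(n_t)$ is an integer plan for $K$. Moreover, $\lambda_t:=r(j_{t+1},m_{t+1})$ is $\mathcal F_t$-measurable.

Let $Z_t:=\sum_{s\ge t}n_s\cdot X_s$. We show by backward induction that

$$\pi_t(Z_t)\ge r(j_t,m_t)\,\pi_t(Y_t).$$

First, $\pi_t(Z_{t+1})\ge\lambda_tC_t$. For $t=T$ both sides vanish. For $t<T$, time-consistency, the induction hypothesis and (1) give

$$\pi_t(Z_{t+1})=\pi_t\big(\pi_{t+1}(Z_{t+1})\big)\ge\pi_t\big(\lambda_t\,\pi_{t+1}(Y_{t+1})\big)\ge\lambda_tC_t.$$

By the choice of $n_t$ and (2), it follows that

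$$\pi_t(Z_t)\ge n_t\cdot X_t+\lambda_tC_t\ge r(j_t,m_t)(\xi_t\cdot X_t+C_t)=r(j_t,m_t)\,\pi_t(Y_t).$$

Now take $t=0$ and the supremum over $\xi$. The bound $r\le1$ was needed only to apply (1), so for multiple priors it can be replaced by boundedness. □

*Proof of Lemma 3.3.* Fix $m,\xi,x,w$ and denote the right hand side of (2) by $M_j$. Then $M_j\ge x_i+M_{j-e_i}$ whenever $j_i\ge1$. For $s\in[0,1]$, put

$$v_j(s):=r(j,m+s\xi)\,(w+s\,\xi\cdot x).$$

We prove $v_j\le M_j$ by induction on $\sum_ij_i$. If some $j_i=0$, then $v_j=0\le M_j$. Otherwise, (3) reads

$$\partial_ir(j,\cdot)\le-r(j,\cdot)\big(r(j,\cdot)-r(j-e_i,\cdot)\big).$$

Together with the induction hypothesis, this yields

$$v_j'\le r(j,m+s\xi)\sum_i\xi_i\,(x_i+v_{j-e_i}-v_j)\le r(j,m+s\xi)\Big(\sum_i\xi_i\Big)(M_j-v_j).$$

The choice $n=0$ shows $v_j(0)\le M_j$. By Gronwall's inequality, $v_j\le M_j$ on $[0,1]$. At $s=1$ this is (2). □

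*Proof of Lemma 3.4.* Let $S_l(m):=\sum_{i\le l}m^i/i!$ and $S_{-1}:=0$. Then $\varphi_l=S_{l-1}/S_l$ and $S_l'=S_{l-1}$, which gives (a).

For (b), put $\Delta_l:=\varphi_l-\varphi_{l-1}$ and $D_l:=\Delta_l-\Delta_{l+1}$ for $l\geq1$. By (a),

$$\Delta_l'=-\varphi_l\Delta_l+\varphi_{l-1}\Delta_{l-1},\qquad D_l'=-(\varphi_{l+1}+\Delta_l)D_l+\varphi_{l-1}D_{l-1},$$

where the last terms are absent for $l=1$. All initial values are nonnegative. By induction on $l$, so are the inhomogeneous terms of these linear equations. Hence $\Delta_l\geq0$ and $D_l\ge0$.

For (c), let $x=k/y$. The function $B(k-1,x)$ is nondecreasing in $x$, as is seen by dividing numerator and denominator by $x^{k-1}$. It takes values in $(0,1]$, and $B(0,x)=1$. Finally,

$$\frac{y}{\varphi_k(x)}=y+\frac{y\,x^k}{k!\,S_{k-1}(x)}=y+B(k-1,x).\qquad\square$$

### A.2 Proof of Theorem 4.1

A *tree model* is a finite rooted tree with all leaves at the same depth $T$. It carries a payoff vector in $\mathbb R_+^d$ at each vertex and a cost $c(\omega)\ge0$ at each leaf $\omega$. The leaves form $\Omega$, and the tree defines the filtration and the process $X$. We define $V$ and $W$ as in Definition 2.2(a), with $\pi_0$ replaced by

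$$Y\mapsto\min_\omega\big(Y(\omega)+c(\omega)\big).$$

Both are nondecreasing in the inventory. Also, $W$ is continuous: scaling a plan down componentwise shows that $|W(m)-W(m')|$ is at most the largest payoff times $\|m-m'\|_1$.

We use three operations on tree models.

- *Scaling.* Multiplying all payoffs and costs by $\lambda>0$ multiplies $V$ and $W$ by $\lambda$.
- *Merging.* Bring finitely many models to the same depth by appending periods with zero payoff, and attach them to a new root with zero payoff. The agent sees the branch before she has reason to exercise. So the new $V$ and $W$ are the pointwise minima of the old ones.
- *Prefixing.* Put a new root with payoff $x$ before the old root. The new values satisfy $\widetilde V(j)=\max_{n\le j}\{n\cdot x+V(j-n)\}$ and $\widetilde W(m+\xi)\ge\xi\cdot x+W(m)$.

Define

$$r^*(j,m):=\inf\{V(j):\text{ tree models with }W(m)\ge1\}.$$

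This function is nondecreasing in $j$.

*Step 1: $r^*$ is a rounding function.* A single vertex with payoff zero and cost one shows $r^*\le1$. By scaling, for $z>0$ the set $\{m:r^*(j,m)<z\}$ is the union over all tree models of the open sets $\{m:V(j)<zW(m)\}$. So $r^*$ is Borel.

Fix $j,m,\xi,x$ and $w,\varepsilon>0$. For each $j'\le j$, choose a model with $W(m)\ge1$ and $V(j')\le r^*(j',m)+\varepsilon$. Merge these models, scale by $w$ and prefix $x$. The resulting model satisfies

$$W(m+\xi)\ge\xi\cdot x+w,\qquad V(j)\le\max_{n\le j}\{n\cdot x+r^*(j-n,m)\,w\}+\varepsilon w.$$

Scaling by $1/(\xi\cdot x+w)$ and letting $\varepsilon\to0$ gives (2). The case $w=0$ follows by continuity in $w$.

*Step 2: entropic approximation.* Let $\Gamma^\theta$ be the best constant in the restricted class of part (b), so that $1\le\Gamma^\theta\le\Gamma(K)$. Given a tree model, put $c_0:=\min c$ and choose $\mathbb P_0(\omega)$ proportional to $e^{-c(\omega)/\eta}$, where $\eta>0$. Bounding each sum of exponentials in terms of its largest summand gives

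$$\Big|\pi^\eta_0(Y)-\big(\min_\omega(Y+c)-c_0\big)\Big|\le\eta\log|\Omega|\qquad\text{for all }Y.$$

For this $\mathbb P_0$ we have $\pi_0^\theta(\theta Y/\eta)=(\theta/\eta)\,\pi_0^\eta(Y)$. Hence the constant $\Gamma^\theta$ is also valid for the parameter $\eta$.

Suppose $\Gamma^\theta<\infty$. Letting $\eta\to0$, we obtain

$$W(K)-c_0\le\Gamma^\theta\,(V(K)-c_0)$$

in the tree model, and thus $W(K)\le\Gamma^\theta V(K)$. Therefore $r^*(K,K)\ge1/\Gamma^\theta$, which is trivially true also if $\Gamma^\theta=\infty$.

*Step 3.* By Proposition 3.2, every rounding function satisfies $r(K,K)\le1/\Gamma(K)$. Hence

$$\frac1{\Gamma(K)}\le\frac1{\Gamma^\theta}\le r^*(K,K)\le\frac1{\Gamma(K)},$$

which proves (a) and (b). □

### A.3 Proof of Theorem 4.2

*Upper bound.* Fix $y>0$. Put $G_l(m):=y/\varphi_l(m/y)$ for $l\ge1$ and $G_0:=\infty$. By Lemma 3.4,

$$y\le G_l\le G_{l-1},\qquad G_l'=1-\frac{G_l}{G_{l-1}},\qquad G_k(k)=y+f_k(y).$$

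Define

$$a(j,m):=y+\sum_{i=1}^d\big(G_{j_i}(m_i)-y\big)\ \ge y. \tag{6}$$

We check (3). If $j_i=1$, both sides equal one. If $j_i=l\ge2$, then $a(j-e_i,m)\ge G_{l-1}(m_i)$, and so

$$1-\frac{a(j,m)}{a(j-e_i,m)}=\frac{G_{l-1}(m_i)-G_l(m_i)}{a(j-e_i,m)}\le\frac{G_{l-1}(m_i)-G_l(m_i)}{G_{l-1}(m_i)}=\partial_ia(j,m).$$

By Lemma 3.3, $1/a$ is a rounding function if $y\ge1$. Proposition 3.2 gives

$$\Gamma(K)\le a(K,K)=y+\sum_if_{k_i}(y).$$

Since each $f_k$ is nonincreasing,

$$\sum_if_{k_i}(y_d)\le\sum_if_{k_i}(y_{i-1})=y_d-1.$$

The choice $y=y_d$ thus yields the last inequality in (5).

*Lower bound.* We use induction on $d$. Write $K=(K',k)$ and $y:=y_{d-1}$. For $0\le l\le k$ and $m>0$, let

$$g_l(m):=r^*\big((K',l),(K',m)\big).$$

These functions have three properties.

(i) $g_l\le1/y$. For $d=1$ this is $r^*\le1$. For $d\ge2$, add a claim with zero payoff to the tree models for $d-1$ claims. By Appendix A.2 and the induction hypothesis, $g_l\le1/\Gamma(K')\le1/y$.

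(ii) $g_0=0$. This is (2) with $w=0$, $x=e_d$, $\xi=(K',m)$ and remaining inventory zero.

(iii) For scalars $h,z\ge0$,

$$(1+hz)\,g_l(m+h)\le\max_{0\le n\le l}\{nz+g_{l-n}(m)\}.$$

This is (2) with $w=1$, $\xi=he_d$ and $x=ze_d$, combined with monotonicity of $r^*$ in $j$.

Let $R_l(m):=\varphi_l(m/y)/y$ and $\delta_l:=R_l-R_{l-1}\ge0$. For $1\le l\le k$, the function $R_l$ is smooth and positive on $[0,k]$, with $R_l(0)=1/y$ and $R_l'=-R_l\delta_l$. By Taylor's theorem, there is a constant $C\geq0$ such that, for these $l$, all $0<h\le1$ and all $0\le m\le k-h$,

$$\frac1y\le(1+Ch)R_l(h),\qquad \frac{R_l(m)}{1+h\delta_l(m)}\le(1+Ch^2)\,R_l(m+h). \tag{7}$$

Let $h=k/N$ with an integer $N\ge k$, and put $\kappa_p:=(1+Ch)(1+Ch^2)^{p-1}$. We claim that

$$g_l(ph)\le\kappa_pR_l(ph)\qquad\text{for }0\le l\le k,\ 1\le p\le N.$$

For $l=0$ this is (ii). For $p=1$ it follows from (i) and (7).

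Assume the claim at $m=ph$ with $p<N$. Fix $l\ge1$ and apply (iii) with $z=\kappa_p\delta_l(m)$. By Lemma 3.4(b), $n\delta_l+R_{l-n}\le R_l$. Hence the maximum in (iii) is at most $\kappa_pR_l(m)$. Using $\kappa_p\ge1$ and (7), we obtain

$$g_l(m+h)\le\frac{\kappa_pR_l(m)}{1+h\kappa_p\delta_l(m)}\le\frac{\kappa_pR_l(m)}{1+h\delta_l(m)}\le\kappa_{p+1}R_l(m+h).$$

This proves the claim. Since $\kappa_N\to1$ as $N\to\infty$,

$$\frac1{\Gamma(K)}=g_k(k)\le R_k(k)=\frac1{y+f_k(y)}=\frac1{y_d}.$$

*Exact values.* If $k_2=\dots=k_d=1$, then $y_d=d+f_{k_1}(1)$ because $f_1=1$. This coincides with the upper bound at $y=1$. Finally, $1+f_k(1)=1/\varphi_k(k)$ by Lemma 3.4(c). □

### A.4 Proof of Theorem 4.3

All $k_i$ now equal $k$. Put

$$b(y):=\frac{f_k(y)}y=\frac{(k/y)^k}{k!\,S_{k-1}(k/y)},$$

so that $y_{n+1}=y_n(1+b(y_n))$.

*ad (a).* We need a different solution of (3). For $j\in\{1,\dots,k\}^d$, define

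$$u_{k+1}:=1,\qquad u_l:=u_{l+1}^{\,l/(l+1)}+\sum_{i:\,j_i=l}\frac{m_i^l}{(l-1)!}\quad(l=k,\dots,1),$$

and let $a(j,m):=u_1$. The numbers $u_l^{1/l}$ are nonincreasing in $l$. Hence $1\le u_l^{1/l}\le a(j,m)$.

If $j_i=1$, then $\partial_ia=1$ and (3) holds. Let $j_i=l\ge2$, and write $a(j,m)=H(u_{l-1})$. Here $H$ is the composition of the remaining steps of the recursion, and is the identity if $l=2$. It is increasing and concave, and it is the same function for $j$ and for $j-e_i$.

Passing from $j$ to $j-e_i$ does not increase $u_l$, and it adds the term $q:=m_i^{l-1}/(l-2)!$ at level $l-1$. Therefore

$$a(j-e_i,m)-a(j,m)\le H'(u_{l-1})\,q.$$

On the other hand, the chain rule gives

$$\partial_ia(j,m)=H'(u_{l-1})\,u_l^{-1/l}\,q\ \ge\ \frac{H'(u_{l-1})\,q}{a(j,m)}.$$

Using $1-1/z\le z-1$ for $z>0$, we conclude that

$$1-\frac{a(j,m)}{a(j-e_i,m)}\le\frac{a(j-e_i,m)}{a(j,m)}-1\le\partial_ia(j,m).$$

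So $1/a$ is a rounding function, and

$$\Gamma_{d,k}\le a(K,K)=\Big(1+\frac{d\,k^k}{(k-1)!}\Big)^{1/k}.$$

Conversely, Bernoulli's inequality gives

$$y_{n+1}^k\ge y_n^k\big(1+kb(y_n)\big)=y_n^k+\frac{k^k}{(k-1)!\,S_{k-1}(k/y_n)}.$$

As $S_{k-1}(k/y_n)\le e^k$, we have $y_n\to\infty$, and then $S_{k-1}(k/y_n)\to1$. Thus $\liminf_d y_d^k/d\ge k^k/(k-1)!$. Since $\Gamma_{d,k}\ge y_d$, part (a) follows.

*ad (b).* Let $p_k:=e^{-k}k^k/k!$ and $F(x):=e^{-x}S_{k-1}(x)$. This is the probability that a Poisson variable with mean $x$ is less than $k$, so $F$ is decreasing. A direct computation gives

$$b(y)=\frac{p_k\,e^{-kI(\log y)}}{F(k/y)}.$$

For $y\ge1$ we have $F(k)\le F(k/y)\le1$, and so

$$p_k\,e^{-kI(\log y)}\le b(y)\le b(1)\,e^{-kI(\log y)}. \tag{8}$$

Take $y=\Lambda_{d,k}$ in (5). By (8), $d\,b(y)\le b(1)$. Hence

$$\Gamma_{d,k}\le y\,(1+b(1))=\Lambda_{d,k}\,\Gamma_{1,k}.$$

For the lower bound, put $L_n:=kI(\log y_n)$. Since $I$ is convex and $I'(\log y)=1-1/y$,

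$$L_{n+1}-L_n\ge k\Big(1-\frac1{y_n}\Big)\log\big(1+b(y_n)\big).$$

For $n\ge1$ we have

$$1-\frac1{y_n}\ge1-\frac1{y_1}=B(k,k)\ge p_k.$$

By (8) and $\log(1+z)\ge z/2$ on $[0,1]$, we also have $\log(1+b(y_n))\ge p_ke^{-L_n}/2$. Stirling's bound $k!\le e\,k^{k+1/2}e^{-k}$ gives $kp_k^2\ge e^{-2}$. Consequently, for $n\geq1$,

$$e^{L_{n+1}}-e^{L_n}\ge e^{L_n}(L_{n+1}-L_n)\ge\frac{kp_k^2}2\ge\frac1{2e^2}.$$

As $e^{L_1}\ge1$, it follows that $e^{L_d}\ge d/(2e^2)$, and so $L_d\ge\log d-3$.

The function $I$ is convex with $I(0)=0$, hence superadditive. Thus

$$I(\log y_d+t_k)\ge\frac{L_d+3}k\ge I(\log\Lambda_{d,k}).$$

Since $I$ is strictly increasing, $\Gamma_{d,k}\ge y_d\ge e^{-t_k}\Lambda_{d,k}$.

Finally, $I(t)\sim t^2/2$ as $t\to0$, which gives $t_k\sim\sqrt{6/k}$. By Stirling's formula and the central limit theorem,

$$\Gamma_{1,k}-1=\frac{p_k}{F(k)}\sim\sqrt{\frac2{\pi k}}.$$

*ad (c).* If $k/\log(d+1)\to\infty$, then $k\to\infty$ and $\Lambda_{d,k}\to1$. Hence $\Gamma_{d,k}\to1$ by (b).

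Conversely, let $\Gamma_{d,k}\to1$. As $\Gamma_{d,k}\ge y_1=1+f_k(1)>1$, we must have $k\to\infty$. Then (b) forces $\Lambda_{d,k}\to1$, that is, $(\log d)/k\to0$. Together these give $k/\log(d+1)\to\infty$.

If also $d\to\infty$, then $\Lambda_{d,k}-1\sim\sqrt{2(\log d)/k}$. This dominates the error $O(k^{-1/2})$ in (b). □

### A.5 Proof of Proposition 5.3

The function (6) satisfies (3) for every $y>0$, and $1/a\le1/y$. By Lemma 3.3 and the second part of Proposition 3.2,

$$\Gamma^{\rm mp}(K)\le y+\sum_if_{k_i}(y)\le y+d.$$

Letting $y\to0$ gives $\Gamma^{\rm mp}(K)\le d$, with equality for $d=1$ since $W\geq V$. The bound $\Gamma^{\rm mp}(K)\le\Gamma(K)$ is immediate.

Let $d\ge2$ and $K=(K',k_d)$. Take a tree model for $d-1$ claims. Add a claim that pays nothing before $T$ and $c(\omega)/k_d$ per lot at $T$. By monotonicity, it is optimal to hold this claim until $T$, so it contributes $c(\omega)$.

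For small $\eta>0$, let the priors be all distributions on the tree whose one-step transition probabilities are at least $\eta$. They are equivalent. They define a time-consistent preference, because the transitions at different vertices can be chosen separately.

As $\eta\to0$, the minimal expectation of $Y$ tends to $\min_\omega Y(\omega)$, uniformly on bounded sets of $Y$. Hence the two values of the portfolio $K$ converge to $V(K')$ and $W(K')$ of the tree model. Every tree model therefore satisfies $W(K')\le\Gamma^{\rm mp}(K)\,V(K')$. By Appendix A.2,

$$\frac1{\Gamma(K')}=r^*(K',K')\ge\frac1{\Gamma^{\rm mp}(K)}.$$

If all $k_i=1$, then $\Gamma(K')=d$ by Theorem 4.2, which gives the remaining equality. □
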